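\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Optimal Index Assignment for Maximum Entropy Scalar Quantizers and $M$-PSK via Edge Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the assignment of $M$ equiprobable scalar quantization levels to $M$-PSK symbols, for additive noise with a radially non-increasing density and nearest-symbol detection. Yao and Mow showed that the zigzag mapping minimizes the channel mean-squared distortion at every signal-to-noise ratio, whether the receiver outputs the level of the detected symbol (ML decoding) or the conditional mean given that symbol (MMSE decoding). We give a short, self-contained proof of both results and of the convolution-rearrangement inequality on the cycle that underlies them. The inequality follows by induction on the length of the cycle: given two subsets, pass to their complements if they are large, and then contract an edge. Rearranging the encoder and the decoder together then settles each decoding rule in one line.
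\end{abstract}

\section{Introduction}

An index assignment (IA) decides which channel symbol carries each output of a quantizer. A good choice makes the likely channel errors cheap and adds no redundancy. For equiprobable, uniformly spaced levels on the binary symmetric channel, the natural binary code is the classical optimal choice for the channel mean-squared distortion (MSD) \cite{mna,fz}.

For $M$-ary phase shift keying ($M$-PSK) with equiprobable levels, Chan, Mow and Leung \cite{cml} introduced the \emph{zigzag mapping} and proved it optimal in Gaussian noise at high signal-to-noise ratio (SNR) under maximum-likelihood (ML) decoding. Minimum mean-square-error (MMSE) decoding at high SNR was studied in \cite{qml}. Yao and Mow \cite{ym} established optimality at every SNR for both decoders. Their proof has two main parts: a convolution-rearrangement inequality on the cycle, and a lemma that the monotonicity of the channel matrix survives matrix multiplication.

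The inequality is the cyclic version of a theorem of Hardy and Littlewood \cite[Theorem 371]{hlp}, and is due to Pruss \cite[Theorem 5.1]{pruss}. The proofs in \cite{pruss,ym} repeatedly exchange values across reflections of the cycle. Even in its most economical form, this method must compare distances within and across half-cycles, prove an exchange inequality for pairs of mirror pairs, and show that the exchanges terminate at the desired arrangement.

There are several closely related results. Burkard, \c{C}ela, Rote and Woeginger \cite{bcrw} solved a class of quadratic assignment problems that contains the ML problem, through a reduction to $0$--$1$ matrices. Vasilev \cite{vas} treated one set and a $0$--$1$ kernel by choosing an extremal set and moving its points. Ivanisvili and Zhang \cite{iz} proved a majorization theorem for cyclic window sums, which yields the inequality for $0$--$1$ kernels and hence, by linearity, in general. They compare Lipschitz sequences with trapezoids, and they also cover windows of even length, which we do not consider.

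Our proof shortens the cycle instead of moving values around it. Contracting an edge increases no distance, and it leaves the distances between two short concentric arcs unchanged. By complementation, short arcs are the only case needed. Apart from the induction hypothesis, the sole estimate is the monotonicity of the kernel, applied term by term. There is no exchange inequality, sorting procedure or majorization, and the matrix product lemma of \cite{ym} is not needed either.

The theorems below are those of \cite{pruss,ym}, and our contribution is their proof. The reduction from functions to level sets is standard. Complementation and a variable circumference also appear in the work of Antoniuk and Reiher \cite{ar} on a different extremal problem on the continuous circle. We are not aware of an earlier use of the induction given here.

Section II sets up the model. Section III proves the inequality and applies it to ML decoding, and Section IV treats MMSE decoding. Section V traces the induction on an example. The Appendix verifies the property of the $M$-PSK channel matrix that \cite{ym} takes as its starting point.

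\section{Problem Formulation}

We regard $\mathbb{Z}_M=\mathbb{Z}/M\mathbb{Z}$ as a cycle with edges $\{i,i+1\}$ and distance
\begin{equation*}
d_M(i,j)\triangleq\min_{t\in\mathbb{Z}}|i-j+tM|\,.
\end{equation*}

Let $M\geq2$. A maximum entropy scalar quantizer has real levels $q_0<\cdots<q_{M-1}$, each occurring with probability $1/M$. An IA is an ordering $x=(x_i)_{i\in\mathbb{Z}_M}$ of these levels, where $x_i$ is sent as the symbol $s_i=e^{2\pi\sqrt{-1}\,i/M}$. The zigzag mapping is
\begin{equation*}
x^{zz}\triangleq[q_0,q_1,q_3,\ldots,q_4,q_2]\,.
\end{equation*}
That is, it places $q_0,q_1,q_2,\ldots$ at the successive positions of the $M$-term list
\begin{equation}\label{list}
0,\ 1,\ -1,\ 2,\ -2,\ \ldots \pmod M\,.
\end{equation}

The memoryless channel adds independent noise with a \emph{symmetrically decreasing} density, meaning a density $\varphi(|z|)$ on $\mathbb{C}$ with $\varphi$ non-increasing. White Gaussian noise at any SNR is an example. The detector chooses the symbol nearest to the received point, which is an ML decision. Let $p_{i,j}$ be the probability of detecting $s_j$ when $s_i$ is sent. Then
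\begin{equation}\label{channel}
p_{i,j}=k(d_M(i,j))\quad\text{for a non-increasing }k\,,
\end{equation}
as checked in the Appendix. Nothing else about the channel is used.

If the receiver outputs $y_j\in\mathbb{R}$ on detecting $s_j$, the channel MSD is
\begin{equation*}
D(x,y)\triangleq\frac1M\sum_{i,j}p_{i,j}(x_i-y_j)^2\,.
\end{equation*}
The matrix $(p_{i,j})$ is stochastic and symmetric, so
\begin{equation}\label{expand}
M\,D(x,y)=\sum_i x_i^2+\sum_j y_j^2-2\sum_{i,j}x_i\,p_{i,j}\,y_j\,.
\end{equation}
ML decoding takes $y=x$. MMSE decoding takes the conditional means $y_j=\sum_i p_{i,j}x_i$, which minimize $D(x,\cdot)$. The two quantities to be minimized over all IAs are therefore
\begin{equation*}
D_{\rm ML}(x)=D(x,x)\,,\qquad D_{\rm MMSE}(x)=\min_y D(x,y)\,.
\end{equation*}
By (\ref{channel}), neither changes when $x$ is rotated or reflected.

\section{Optimal Index Assignment based on Edge Contraction}

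For $f:\mathbb{Z}_M\to\mathbb{R}$, let $f^\star$ be the rearrangement of the values of $f$ that is non-increasing along the list (\ref{list}).

\medskip
\begin{Theorem}[{\cite{pruss}; \cite[Theorem 1]{ym}}]\label{thm:ineq}
Let $M\geq1$, and let $k$ be a non-increasing real function on the non-negative integers. For all $f,g:\mathbb{Z}_M\to\mathbb{R}$,
\begin{equation}\label{ineq}
\sum_{i,j}f(i)k(d_M(i,j))g(j)\leq\sum_{i,j}f^\star(i)k(d_M(i,j))g^\star(j)\,.
\end{equation}
\end{Theorem}
\medskip

We first prove this for sets. Fix $k$, and for $A,B\subseteq\mathbb{Z}_M$ put
\begin{equation*}
E_M(A,B)\triangleq\sum_{i\in A}\sum_{j\in B}k(d_M(i,j))\,.
\end{equation*}
The first $a$ terms of (\ref{list}) form the arc
\begin{equation*}
I_a\triangleq\{i\in\mathbb{Z}:-a/2<i\leq a/2\}\,,
\end{equation*}
which can be read in any cycle of length at least $a$.

Let $m=\lceil M/2\rceil$. Read backwards, the list (\ref{list}) is $m,m+1,m-1,\ldots$ for even $M$, and $m,m-1,m+1,\ldots$ for odd $M$. Thus the isometry
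\begin{equation*}
\rho(i)\triangleq m+(-1)^M i
\end{equation*}
of the cycle reverses the list. In particular, it maps $I_{M-a}$ onto the complement $I_a^c$ for every $0\leq a\leq M$.

\medskip
\begin{Lemma}\label{lem:sets}
If $A,B\subseteq\mathbb{Z}_M$ have sizes $a$ and $b$, then $E_M(A,B)\leq E_M(I_a,I_b)$.
\end{Lemma}
\medskip
\begin{IEEEproof}
We use induction on $M$.

\emph{Complementation.} All rows and columns of the matrix $(k(d_M(i,j)))$ have the same sum $c$, so
\begin{equation*}
E_M(A^c,B^c)=E_M(A,B)+c\,(M-a-b)\,.
\end{equation*}
The same identity for $I_a,I_b$, combined with $\rho$, gives
\begin{equation*}
E_M(I_{M-a},I_{M-b})=E_M(I_a,I_b)+c\,(M-a-b)\,.
\end{equation*}
The claims for $(A,B)$ and $(A^c,B^c)$ are therefore equivalent, and we may assume $a+b\leq M$. If $a=0$ or $b=0$, both sides vanish. This includes the base case $M=1$. So let $a,b\geq1$.

\emph{Contraction.} Some edge is contained in neither $A$ nor $B$. Indeed, if a vertex lies outside $A\cup B$, take an edge at that vertex. Otherwise $A$ and $B$ partition the cycle, since $a+b\leq M$, and we take an edge from $A$ to $B$.

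Merge the two ends of this edge to obtain a cycle of length $M-1$. The images $A',B'$ of $A,B$ still have sizes $a,b$, and no distance has increased. The monotonicity of $k$ and the induction hypothesis give
\begin{equation*}
E_M(A,B)\leq E_{M-1}(A',B')\leq E_{M-1}(I_a,I_b)\,.
\end{equation*}
For integers $i\in I_a$ and $j\in I_b$ we have $2|i-j|<a+b\leq M$, so $|i-j|\leq(M-1)/2$. Hence $d_{M-1}(i,j)=|i-j|=d_M(i,j)$, and the right-hand side equals $E_M(I_a,I_b)$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:ineq}]
Adding a constant $t$ to $f$ adds $tc\sum_j g(j)$ to both sides of (\ref{ineq}), with $c$ as above, and likewise with $f$ and $g$ interchanged. So assume $f,g\geq0$. Writing $f=\int_0^\infty\mathbf{1}_{\{f>u\}}\,du$, and similarly for $g$, turns the left-hand side of (\ref{ineq}) into
\begin{equation*}
\int_0^\infty\!\!\int_0^\infty E_M(\{f>u\},\{g>v\})\,du\,dv\,.
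\end{equation*}
Passing to $f^\star,g^\star$ replaces each level set by the arc $I_a$ of the same size. By Lemma~\ref{lem:sets}, the integrand does not decrease.
\end{IEEEproof}

\medskip
We now return to the IA problem. Rearrangement preserves the two sums of squares in (\ref{expand}). Hence (\ref{channel}) and Theorem~\ref{thm:ineq} give
\begin{equation}\label{joint}
D(x^\star,y^\star)\leq D(x,y)
\end{equation}
for every IA $x$ and every $y\in\mathbb{R}^M$. The IA $x^\star$ does not depend on $x$. Listed from position $-\lfloor(M-1)/2\rfloor$ to position $\lfloor M/2\rfloor$, it is
\begin{equation}\label{opt}
\left\{
\begin{aligned}
&[q_0,q_2,\ldots,q_{M-1},q_{M-2},\ldots,q_1],&& M\text{ odd},\\
&[q_1,q_3,\ldots,q_{M-1},q_{M-2},\ldots,q_0],&& M\text{ even}.
\end{aligned}
\right.
\end{equation}
Since $x^{zz}$ increases along (\ref{list}) while $x^\star$ decreases, we have $x^{zz}=x^\star\circ\rho$. These two IAs thus have the same MSD under either decoder. Taking $y=x$ in (\ref{joint}) gives $D_{\rm ML}(x^\star)\leq D_{\rm ML}(x)$, which proves the following.

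\medskip
\begin{Theorem}[{\cite[Theorem 2]{ym}}]\label{thm:ml}
Let $M$ equiprobable real levels be sent by $M$-PSK with nearest-symbol detection, in additive noise with a symmetrically decreasing density. Under ML decoding, the IA (\ref{opt}) and the zigzag mapping minimize the channel MSD over all IAs.
\end{Theorem}

\section{Optimal Index Assignment under MMSE Decoding}

Let $x$ be any IA, and let $y$ be its MMSE decoder. The vector $y^\star$ is one possible decoder for $x^\star$, so (\ref{joint}) gives
\begin{equation*}
D_{\rm MMSE}(x^\star)\leq D(x^\star,y^\star)\leq D(x,y)=D_{\rm MMSE}(x)\,.
\end{equation*}
This proves the second optimality result.

\medskip
\begin{Theorem}[{\cite[Theorem 3]{ym}}]\label{thm:mmse}
For the source, channel and detector of Theorem~\ref{thm:ml}, the IA (\ref{opt}) and the zigzag mapping also minimize the channel MSD over all IAs under MMSE decoding from the detected symbol.
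\end{Theorem}
\medskip

\begin{Remark}
In \cite{ym} the conditional means are substituted into the MSD. This produces the kernel $PP^T$, where $P=(p_{i,j})$, and its monotonicity then requires a separate proof \cite[Lemma 1]{ym}. Keeping $y$ free avoids that kernel. We never need to know whether $y^\star$ is the MMSE decoder of $x^\star$.
\end{Remark}

\section{Numerical Example}

To illustrate Lemma~\ref{lem:sets}, take $M=6$, $A=\{2,5\}$ and $B=\{1,5\}$, and write $k_r=k(r)$. The table shows one run of the induction, with the vertices renumbered after each contraction.
\begin{center}
\small
\setlength{\tabcolsep}{3pt}
\begin{tabular}{ccccl}
\hline
$M$ & $A$ & $B$ & $E_M(A,B)$ & Next step\\
\hline
6 & $\{2,5\}$ & $\{1,5\}$ & $k_0+k_1+k_2+k_3$ & merge $3,4$\\
5 & $\{2,4\}$ & $\{1,4\}$ & $k_0+k_1+2k_2$ & merge $3,4$\\
4 & $\{2,3\}$ & $\{1,3\}$ & $k_0+2k_1+k_2$ & merge $3,0$\\
3 & $\{0,2\}$ & $\{0,1\}$ & $k_0+3k_1$ & complement\\
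3 & $\{1\}$ & $\{2\}$ & $k_1$ & merge $1,2$\\
2 & $\{1\}$ & $\{1\}$ & $k_0$ & (optimal)\\
\hline
\end{tabular}
\end{center}
The four contractions gain $k_2-k_3$, $k_1-k_2$, $k_1-k_2$ and $k_0-k_1$. These non-negative gains add up to $k_0+k_1-k_2-k_3$, which is exactly the initial gap $E_6(I_2,I_2)-E_6(A,B)$.

\section{Conclusion}

The convolution-rearrangement inequality on the cycle follows from complementation and the contraction of one edge. Applied to the encoder and decoder together, it shows that the zigzag mapping is optimal for equiprobable scalar levels under both ML and MMSE decoding. This holds for every $M$ and every channel matrix satisfying (\ref{channel}), and in particular for $M$-PSK with nearest-symbol detection in white Gaussian noise at every SNR.

\appendix
We verify (\ref{channel}). Up to its boundary, which has measure zero, the decision region $W_j$ of $s_j$ is the sector of angles between $(2j-1)\pi/M$ and $(2j+1)\pi/M$. Integrating with respect to area,
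\begin{equation*}
p_{i,j}=\int_{W_j}\varphi(|z-s_i|)\,dz\,.
\end{equation*}
Rotation and complex conjugation show that $p_{i,j}=p_{0,d_M(i,j)}$.

Let $0\leq j<\lfloor M/2\rfloor$ and $\theta=(2j+1)\pi/M$, so that $0<\theta<\pi$. Reflection in the line through the origin at angle $\theta$ preserves area and maps $W_j$ onto $W_{j+1}$. Both $s_0$ and $W_j$ lie in the half-plane of angles between $\theta-\pi$ and $\theta$. Each point of $W_j$ is therefore at least as close to $s_0$ as its mirror image is, and so $p_{0,j}\geq p_{0,j+1}$. Thus (\ref{channel}) holds with $k(r)=p_{0,r}$ for $r\leq\lfloor M/2\rfloor$ and $k(r)=0$ for larger $r$.

\end{document}
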